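\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Explicit Asymptotically Perfect Insertion/Deletion Correcting Codes for Arrays of Dimension $d\ge 2$ over Every Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study codes of $q$-ary $n\times\dots\times n$ arrays that correct $t_j$ hyperplane deletions along the $j$-th of $d$ axes. For every fixed $q\ge2$, $d\ge2$ and $t_1,\dots,t_d$, we prove that the optimal redundancy is
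$n^d-\prod_j(n-t_j)+\sum_j\log_q\binom{n}{t_j}+o(1)$
as $n\to\infty$. We attain it with a deterministic polynomial-time encoder and decoder. In particular, the largest binary code correcting $t_1$ row and $t_2$ column deletions has size $(1+o(1))2^{(n-t_1)(n-t_2)}/\big(\binom n{t_1}\binom n{t_2}\big)$. For general $t_1,t_2$, the coefficient of $\log n$ in the redundancy was previously known only within a factor of two. The results extend to any combination of insertions and deletions with $t_j$ errors along axis $j$.
\end{abstract}

\section{Introduction}

A basic question on deletion correcting codes is whether the sphere-packing bound can be attained. For vectors of length $n$ over a fixed alphabet, Levenshtein \cite{lev} showed that the optimal redundancy for $t$ deletions lies between $t\log_q n-O(1)$ and $2t\log_q n+O(1)$, and that the lower bound is right for $t=1$. En Gad \cite{engad} recently lowered the upper coefficient to $2t-1$.

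For two-dimensional arrays, codes correcting $t_1$ row and $t_2$ column deletions, called criss-cross deletions, were developed in \cite{bitar,hagiwara,chee,welter}. Put $T=t_1+t_2$. The binary construction in \cite{welter} has redundancy $Tn+O(\log^2n)$. Sun and Ge \cite{sunge} placed the optimum between $Tn+T\log_qn-O(1)$ and $Tn+2T\log_qn+O(1)$, so Levenshtein's gap reappears. For $t_1=t_2=1$, Li, Sun and Ge \cite{lsg} determined the optimum up to $o(1)$ and came within $O(1)$ of it with an efficient encoder. Stylianou, Welter, Bitar, Wachter-Zeh and Yaakobi \cite{source} introduced the $d$-dimensional model and proved that insertions and deletions are equivalent in it. They left open both the optimal redundancy and a construction.

We solve both problems for every fixed $q\ge2$, $d\ge2$ and $\bt=(t_1,\dots,t_d)$. As $n\to\infty$, the largest code has size $(1+o(1))S$, where
\begin{equation}\label{eq:S}
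S\triangleq\frac{q^{K}}{\prod_{j=1}^d\binom n{t_j}},\qquad K\triangleq\prod_{j=1}^d(n-t_j).
\end{equation}
We construct codes of this size that are encoded and decoded in polynomial time. They are asymptotically perfect: their deletion balls cover all but a vanishing fraction of the possible outputs. The result is asymptotic, and the construction needs very large $n$. The vector $\bt$ is prescribed, and we do not treat the model in which only $\sum_jt_j$ is prescribed.

As in \cite{hagiwara,welter}, the decoder first locates the deletions and then corrects erasures. Our main idea concerns the check symbols that are needed anyway to restore the lost entries. We arrange them so that the decoder obtains one of many prepared messages. The deletions select the message, and the other messages cost no redundancy. This gives a one-way code the power of an interactive protocol. The hardest case is $d=2$ with a small alphabet. There a row holds only $O(n)$ bits, and the structures that locate rows cross those that locate columns.

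\section{Notation and Preliminaries}

Let $[n]=\{1,\dots,n\}$. An array $\X$ assigns a symbol from an alphabet of size $q$ to each cell $(x_1,\dots,x_d)\in[n]^d$. For $d=2$ we regard $\X$ as a matrix with rows indexed by $x_1$. A \emph{pattern} is a tuple $P=(P_1,\dots,P_d)$ with $P_j\subseteq[n]$ and $|P_j|=t_j$. Deleting the hyperplanes $x_j=i$, for all $j$ and all $i\in P_j$, is a \emph{$\bt$-deletion}. Its output $\X^{-P}$ has $K$ entries. A code $\cC$ is \emph{$\bt$-deletion-correcting} if distinct codewords have no common output. Its redundancy is $n^d-\log_q|\cC|$.

Throughout, $q\ge2$, $d\ge2$ and $\bt$ are fixed, $T\triangleq\sum_jt_j\ge1$, and $n$ is sufficiently large. Implied constants may depend on $q,d,\bt$. All algorithms are deterministic and run in time polynomial in $n$. For a prime power $q$ we put $m=\lceil3\log_qn\rceil$ and $F=\F_{q^m}$. We identify $\F_{q^k}$ with $\F_q^k$ through a basis. The \emph{components} of a vector over $\F_{q^k}$ are the vectors obtained by applying one $\F_q$-linear functional to all its entries.

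We use two known results.

\begin{lemma}[{\cite[Thm.~4, Lem.~3]{source}}]\label{lem:equiv}
Let $\bt=\bt^{\rm ins}+\bt^{\rm del}$. A code is $\bt$-deletion-correcting if and only if it corrects every combination of a $\bt^{\rm del}$-deletion and a $\bt^{\rm ins}$-insertion.
\end{lemma}

\begin{lemma}[{\cite{ten}, \cite[Cor.~1]{sunge}}]\label{lem:vt}
For a sequence $u_1,\dots,u_s$ over an ordered alphabet, define its checksum as $\sum_{i:\,u_{i+1}\ge u_i}i \bmod s$. After one deletion, the sequence can be computed from the surviving symbols, the value of the deleted symbol and the checksum.
\end{lemma}

\section{Sphere-Packing Bound}

We begin with the converse. The argument extends the one given in \cite{lsg} for $\bt=(1,1)$.

\begin{theorem}\label{thm:upper}
Every $\bt$-deletion-correcting code has size at most $(1+o(1))S$.
\end{theorem}
\begin{proof}
At most $S$ codewords have a different output for every pattern. Let $\X$ be any other codeword, say $\X^{-P}=\X^{-P'}$ with $P_j\ne P'_j$. Some hyperplane of this output comes from $x_j=i$ under $P$ and from $x_j=i'\ne i$ under $P'$. Hence $\X$ has equal entries on each of $\prod_{l\ne j}(n-t_l)$ disjoint pairs of cells.

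Choose a pattern $P''$ with $i,i'\notin P''_j$. It destroys $O(n^{d-2})$ of these pairs, so at least $n^{d-1}/2$ remain. Given $(P,P',P'',j,i,i')$, there are thus at most $q^{K-n^{d-1}/2}$ possibilities for $\X^{-P''}$. Since $\X^{-P''}$ determines $\X$, there are at most $n^{O(1)}q^{K-n^{d-1}/2}=o(S)$ such codewords.
\end{proof}

\section{Hyperplane Erasure Correction}\label{sec:erasure}

Here and in Section~\ref{sec:locate}, $q$ is a prime power. We need an erasure code with no excess redundancy. For $d=2$, rank-metric codes \cite{roth} have excess $t_1t_2$, and removing this excess over small fields was posed in \cite{yy} for the case $P_1=P_2$. Our code must also contain certain prescribed words, which we now describe.

Fix $W\le\sqrt n$ and a possibly empty family of disjoint subsets of $[W]$, called \emph{segments}. Each segment has more than $T$ elements, and the family is partitioned into ordered \emph{groups} of $m$ segments. Put $j^*=2$ if $j=1$ and $j^*=1$ otherwise.

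A \emph{$j$-bundle} $B$ is a choice of a group on axis $j^*$ and of one segment on every axis other than $j,j^*$. Taking products gives $m$ disjoint \emph{boxes} in each hyperplane $x_j=i$, the boxes at \emph{position} $i$. For $z\in F^n$, let $B[z]$ be the array that equals the $l$-th coordinate of $z_i$ on the $l$-th box at position $i$, and is zero elsewhere.

For $m-1\le k<2m$, fix distinct $\alpha_1,\dots,\alpha_n\in\F_{q^k}$. Let $\Gamma_{j,k}$ be the $t_j\times n$ matrix with entries $v_i\alpha_i^s$, $0\le s<t_j$. Here $v_i=\prod_{i'\in\sigma\setminus\{i\}}(\alpha_i-\alpha_{i'})^{-1}$ if $i$ lies in a segment $\sigma$, and $v_i=1$ otherwise. Any $t_j$ columns are independent. By Lagrange interpolation, every row sums to zero on every segment. We write $\Gamma_j=\Gamma_{j,m}$ and call $\Gamma_jz$ the \emph{syndrome} of $z$.

\begin{theorem}\label{thm:erasure}
One can construct an $\F_q$-linear code $\cL$ of arrays such that
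\begin{enumerate}
\item[(a)] for every pattern $P$, the map $\X\mapsto\X^{-P}$ is a bijection from $\cL$ to $\F_q^K$;
\item[(b)] $B[z]\in\cL$ whenever $B$ is a $j$-bundle and $\Gamma_jz=0$.
\end{enumerate}
\end{theorem}

The main case is $d=2$, where we must separate the erased rows from the erased columns without wasting a check. The following claim provides the checks that do so.

Let $\cS\subseteq\F_q^n$ be spanned by the indicators of the segments. Put $V=\cS^\perp$ and $\nu=\dim V$. Let $F_0$ be the kernel of the trace $\Tr:F\to\F_q$.

\begin{claim}\label{cl:aux}
One can construct the following objects.
\begin{enumerate}
\item[(i)] A $t_2\times n$ matrix $H$ over $F$ with any $t_2$ columns independent, such that the components of its rows span a space $B_0\subseteq V$ of dimension $mt_2$.
\item[(ii)] An $\F_q$-space $\cK\subseteq F_0^n$ that projects bijectively onto $F_0^{t_1}$ on any $t_1$ coordinates, such that the components of its elements span a space $A_0\subseteq V$ of dimension $(m-1)^2t_1$.
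\end{enumerate}
\end{claim}
\begin{proof}
For (ii), let $G$ be the row space of $\Gamma_{1,m-1}$. Take $\F_q$-linear isomorphisms $\phi_i:\F_{q^{m-1}}\to F_0$, all equal for $i\le W$, and put $\cK=\{(\phi_i(g_i))_i:g\in G\}$. Only the dimension of $A_0$ needs attention.

Let $\beta_1,\dots,\beta_{m-1}$ be a basis of the dual of $F_0$. Then $A_0$ is the image of $G^{m-1}$ under
\[(g^1,\dots,g^{m-1})\mapsto\Big(\sum\nolimits_l\beta_l(\phi_i(g^l_i))\Big)_{i\in[n]}.\]
We choose the $\phi_i$, $i>W$, greedily to make this map injective. Suppose that the image of a nonzero tuple vanishes on all coordinates treated so far. Some $g^l$ has fewer than $t_1$ zeros, so there is an untreated $i>W$ with $g_i^l\ne0$. The $i$-th coordinate of the image is then a nonzero linear function of $\phi_i$. Isomorphisms span all linear maps, because every rank-one matrix of order at least two is a difference of two invertible matrices. So some isomorphism makes this coordinate nonzero. Each step shrinks the kernel, and at most $(m-1)^2t_1$ steps are needed.

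For (i), multiply the columns $i>W$ of $\Gamma_2$ by nonzero scalars. The same greedy argument makes $g\mapsto(\Tr g_i)_i$ injective on the row space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erasure}]
We use induction on $d$.

\emph{Base case $d=2$:} A \emph{batch} of size $k\in[m,2m)$ is a list of $k$ vectors of $V$, regarded as one vector over $\F_{q^k}$. We impose four families of checks.
\begin{enumerate}
\item[C1.] For $\kappa$ in a basis of $\cK$, require $\kappa^\top\X H^\top=0$.
\item[C2.] Extend a basis of $B_0$ to a basis of $V$ by batches $b$, all but at most one of size $m$. Require $\Gamma_{1,k}\X b=0$, where $k$ is the size of $b$.
\item[C3.] Extend a basis of $A_0$ by batches $a$ of size $m$ to a basis of a space $A_1\subseteq V$ of dimension $O(m^2)$. Choose $A_1$ to contain the components of the rows of the at most two matrices used in C2. Require $a^\top\X H^\top=0$.
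\item[C4.] Extend this basis to a basis of $V$ by batches $a$. Require $a^\top\X\Gamma_{2,k}^\top=0$, where $k$ is the size of $a$.
\end{enumerate}
Let $\cL'$ be the solution space. The number of checks over $\F_q$ is
\begin{multline*}
m(m-1)t_1t_2+t_1(\nu-mt_2)+t_2(\nu-(m-1)^2t_1)\\=(t_1+t_2)\nu-t_1t_2.
\end{multline*}

Suppose that $\X\in\cL'$ and $\X^{-P}=0$. Let $H'$ be row-equivalent to $H$ and equal to the identity on the columns $P_2$. Put $Z=\X H'^\top$, and let $z$ be a column of $Z$. For $i\notin P_1$, the entry $z_i$ is an entry of $\X$ and so lies in $\F_q$. Taking traces in C1 therefore gives
\[\sum_{i\in P_1}\Tr(\kappa_iz_i)=0\quad\text{for all }\kappa\in\cK.\]
The values $\kappa_i$, $i\in P_1$, range freely over $F_0$, whose orthogonal complement under the trace form is $\F_q$. Hence all entries of $Z$ lie in $\F_q$.

Let $C$ be the matrix with $Z$ in the columns $P_2$ and zeros elsewhere, and put $R=\X-C$. Then $R$ is supported on the rows $P_1$, and $RH^\top=0$. Now C1 and C3 show that the columns of $C$ are orthogonal to $A_1$. So C2 reads $\Gamma_{1,k}Rb=0$, which forces $Rb=0$. Together with $RH^\top=0$, this puts the rows of $R$ in $\cS$. Finally, C4 reads $a^\top C\Gamma_{2,k}^\top=0$, which forces $a^\top C=0$. So the columns of $C$ lie in $\cS$. We have shown that
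\begin{equation}\label{eq:kernel}
\X=\sum\nolimits_BB[z_B],
\end{equation}
where $z_B$ is supported on $P_j$ for each $j$-bundle $B$.

The arrays $B[z]$ span $\F_q^n\otimes\cS+\cS\otimes\F_q^n$. This space lies in $\cL'$, since all vectors used in the checks have their components in $V$. On the first summand, consider the map that lists the syndromes of the $1$-bundles. On the second, consider the map that lists those of the $2$-bundles. Both vanish on the intersection $\cS\otimes\cS$, so together they define a linear map with $(t_1+t_2)(n-\nu)$ coordinates over $\F_q$. Extend it linearly to $\cL'$, and let $\cL$ be its kernel.

Then (b) holds, and $\dim\cL\ge K$. If the array in \eqref{eq:kernel} lies in $\cL$, every $z_B$ has zero syndrome and hence is zero. This proves (a).

\emph{Induction step:} Let $\cL_{d-1}$ be the code for the first $d-1$ axes. By (b), it contains the indicator of every product of $d-1$ segments. Distinct $d$-bundles have disjoint boxes, and these boxes number at most $W^{d-1}$ per position. So $\cL_{d-1}$ is a direct sum of spaces with dimensions in $[m,2m)$, among which is the span of the $m$ boxes of each $d$-bundle.

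Require every hyperplane $x_d=i$ to lie in $\cL_{d-1}$. For each summand, of dimension $k$, require the $n$ projections onto it to form a vector in $\ker\Gamma_{d,k}$. Property (a) follows by decoding the surviving hyperplanes first and counting dimensions. Property (b) holds for $j=d$ by construction. It holds for $j<d$ by induction, since the rows of $\Gamma_{d,k}$ sum to zero on segments.
\end{proof}

\section{Locating Deletions: Single Direction}\label{sec:locate}

In this section several sequences of length $n$ lose the same set $P$ of exactly $t$ positions, where $1\le t\le T$. We first build the device that lets $P$ select a message. We then combine constantly many of these devices to locate $P$ at asymptotically optimal cost.

A \emph{selector} has a label set $\Lambda$ and a register size $R$, both of size $n^{O(1)}$. Position $i$ has a \emph{label} $\ell_i\in\Lambda$, an \emph{identifier} $a_i\in F$ and a \emph{key} $k_i\in F^w$. We call $w$ the \emph{width}. Let $\tau(P)$ be the multiset of labels of the positions in $P$. A \emph{program} is any map $\pi$ from multisets of $t$ labels to $\Z_R$.

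Fix a set $\Theta$ of $T+1$ nonzero elements of $F$. The identifiers are \emph{separated} if $\theta(a_i-a_{i'})\ne\theta'-\theta''$ for all $i\ne i'$, $\theta\in\Theta$ and $\theta',\theta''\in\Theta\cup\{0\}$. The next lemma uses polynomial interpolation in the spirit of Shamir's secret sharing \cite{shamir}.

\begin{lemma}\label{lem:selector}
There is a width $w=O(|\Lambda|^t)$ with the following property. Given labels, separated identifiers, a \emph{register} $r\in\Z_R$ and a program $\pi$, one can define when the keys \emph{realize} $(r,\pi)$, so that:
\begin{enumerate}
\item[(a)] if they do, the \emph{output} $\pi(\tau(P))$ can be computed from the surviving labels, identifiers and keys alone;
\item[(b)] if they do, the deleted keys can be computed from $P,r,\pi$, all labels and identifiers, and the surviving keys;
\item[(c)] for any first $n-t-1$ keys, the number of completions that realize $(r,\pi)$ is $(1-O(1/n))|F|^w/R$.
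\end{enumerate}
The number in (c) depends only on the parameters, and the completions can be indexed explicitly. Labels, identifiers and keys determine $r$.
\end{lemma}
\begin{proof}
Let $c=(\psi,\theta)$ range over the pairs in which $\theta\in\Theta$ and $\psi:\Lambda\to\Theta\cup\{0\}$ is nonzero on at most $t$ labels. There are $D=O(|\Lambda|^t)$ such pairs. For each $c$, the points $\alpha_{i,c}=\psi(\ell_i)+\theta a_i$ are distinct.

Take a constant $\gamma$ with $|F|^\gamma\ge nR$. Put $w=\gamma D$, and split $k_i$ into vectors $k_{i,c}\in F^\gamma$. Define the moments
\[\mu_{c,s}=\sum_{i=1}^n\frac{\alpha_{i,c}^s\,k_{i,c}}{\prod_{i'\ne i}(\alpha_{i,c}-\alpha_{i',c})},\qquad0\le s\le t.\]
Write $Q_c(z)=\prod_{p\in P}(z-\alpha_{p,c})=\sum_sQ_{c,s}z^s$. Without knowing $P$, one can compute
\begin{equation}\label{eq:read}
\sum_c\sum_{i\notin P}\frac{k_{i,c}}{\prod_{i'\notin P\cup\{i\}}(\alpha_{i,c}-\alpha_{i',c})}=\sum_{c,s}Q_{c,s}\mu_{c,s}.
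\end{equation}
The equality holds because the term with index $i$ on the left is $Q_c(\alpha_{i,c})k_{i,c}/\prod_{i'\ne i}(\alpha_{i,c}-\alpha_{i',c})$, and this expression vanishes for $i\in P$.

Fix a multiset $\tau$ of $t$ labels, and let $\psi$ vanish outside $\tau$. Regard $\prod_{p\in P}(\psi(\ell_p)+\theta a_p)$ as a polynomial in $\theta$ and the values of $\psi$ on $\tau$. Its coefficient at the monomial $\prod_{\ell\in\tau}\psi(\ell)$, taken with multiplicities, is $1$ if $\tau(P)=\tau$ and $0$ otherwise. Each variable has degree at most $t$, so this coefficient is a fixed linear combination of the evaluations with all variables in $\Theta$. Hence there are scalars $\lambda_{\tau,c}$, independent of $P$, with
\[\sum\nolimits_c\lambda_{\tau,c}Q_{c,0}=\mathbf 1[\tau(P)=\tau].\]

Let $U=\lfloor|F|^\gamma/R\rfloor$ and fix an injection $\iota:\Z_R\times[U]\to F^\gamma$. We say that the keys realize $(r,\pi)$ if, for some $v\in[U]$ and all $c$,
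\begin{gather*}
\sum\nolimits_{c'}\mu_{c',t}=\iota(r,v),\qquad\mu_{c,s}=0\quad(0<s<t),\\
\mu_{c,0}=\sum\nolimits_\tau\lambda_{\tau,c}\big(\iota(\pi(\tau),v)-\iota(r,v)\big).
\end{gather*}
Since $Q_c$ is monic, \eqref{eq:read} then equals $\iota(\pi(\tau(P)),v)$. This proves (a).

In (b), we obtain $v$ in the same way, and hence all moments with $s<t$. Vandermonde systems then give the deleted keys. For (c), the last $t+1$ keys are in affine bijection with the moments, and exactly $U|F|^{\gamma(D-1)}$ choices of moments are allowed.
\end{proof}

We now turn to locating $P$. A \emph{payload} is a sequence $y\in F^n$. Split $y_i$ into a \emph{color} $\chi_i\in\F_q^T$ and a \emph{value} $u_i\in\F_q^{m-T}$. There are $Q=q^T>t$ colors. Put $\lambda=\lceil\log^4n\rceil$. A payload is \emph{regular} if its values are distinct and every interval of $\lambda$ positions contains each color $(1\pm1/\log n)\lambda/Q$ times.

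Fix a constant integer $h\ge\max(T,2)$ and put $b=\lceil n^{1/h}\rceil$. Let $\Gamma$ be a $t\times n$ matrix over $F$.

\begin{theorem}\label{thm:locator}
There is a system of $O(1)$ selectors with $O(b^T)$ labels each, called a \emph{locator}. Its labels are functions of a regular payload $y$. Its programs are functions of $y$, the registers and an extra message $\beta\in[\lfloor\sqrt b\rfloor]$. One selector, the \emph{root}, has register size at most $(1+o(1))|F|^t\binom nt$.

Suppose that all identifiers are separated and that all keys realize their registers and programs.
\begin{enumerate}
\item[(a)] From the root register and the surviving payload, identifiers and keys, one can compute $P$ and $\Gamma y$. If $\min P\le\sqrt n$, one can also compute $\beta$.
\item[(b)] From $P,y,\beta$, all identifiers and the surviving keys, one can compute all registers and all keys.
\end{enumerate}
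\end{theorem}

The proof cuts the payload at points determined by its content, as in \cite{bgz}. It then treats isolated deletions by checksums, as in the interactive protocol of \cite{vsr}. Patterns with nearby deletions are rare, so they can afford longer messages. For them we use the following instance of syndrome compression \cite{sgb}.

\begin{claim}\label{cl:finger}
Every sequence $u$ of at most $\lambda$ distinct values has a computable \emph{fingerprint} in a cyclic group of order $(\log n)^{O(1)}$ with the following property. After at most $T$ deletions, their positions can be computed from the fingerprint and the surviving values.
\end{claim}
\begin{proof}
Regard the values as integers. Let $p$ be the least prime modulo which they remain distinct, and let $\bar u$ be the sequence of residues. The differences of the values have $O(\lambda^2\log n)$ prime factors in total, so $p=(\log n)^{O(1)}$.

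Only $(\log n)^{O(1)}$ other sequences in $\Z_p^{|u|}$ share a subsequence of length at least $|u|-T$ with $\bar u$. Read all of them as integers in base $p$. Let $p'$ be the least prime modulo which $\bar u$ differs from each of them. By the same count, $p'=(\log n)^{O(1)}$.

The fingerprint is the index of $(|u|,p,p',\bar u\bmod p')$. It identifies $\bar u$ among the supersequences of the received residues. Since the residues are distinct, this gives the deleted positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:locator}]
Fix a color $f$. The \emph{rank} of a position is the number of earlier positions of color $f$, written with $h$ digits in base $b$. Positions of equal rank form a \emph{block}. Positions with equal leading digit form a \emph{zone}.

By regularity, blocks have length at most $\lambda$, zones have length at most $J$, and leading digits are less than $Z$. Here $J=(1+o(1))Qb^{h-1}$ and $Z=(1+o(1))b/Q$ do not depend on $y$, and $JZ=(1+o(1))n$. If no position of color $f$ is deleted, the decoder can compute the ranks of all surviving positions.

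For each selector we specify a \emph{message} for every multiset $\tau$. The register size is the number of possible messages, or $1$ if there are none. The program is $\pi(\tau)=r+\text{message}(\tau)$. There are three levels, and the lower two exist once for each color $f$.

\emph{Third level:} For each of the $h-1$ non-leading digits there is a selector labeled by that digit. Its message is $\tau$, which takes at most $b^t$ values.

For each set $I$ of $t$ digit places there is also a selector labeled by the digits in $I$. Its message has two parts. The first is the index of $\tau$ among the at most $(t!)^t$ multisets with the same one-digit marginals. The second lists, for each label in $\tau$, the sum of the fingerprints of all blocks with that label. This message takes $(\log n)^{O(1)}$ values.

\emph{Second level:} The label of a position is the pair of its color and its leading digit. Only multisets $\tau$ whose least missing color is $f$ matter, and the others get message $0$. Call $\tau$ \emph{typical} if its leading digits are distinct and nonzero.
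\begin{itemize}
\item For typical $\tau$, the message consists of $\tau$ and, for each of its $t$ zones, the sum and the checksum of the values.
\item Otherwise, it consists of $\tau$, $\Gamma y$, $\beta$ and the third-level registers for $f$.
\end{itemize}

\emph{Root:} The label is the color. The message is the least color $f$ missing from $\tau$, together with the second-level register for $f$.

The root register size is thus the sum of the second-level register sizes. Every second-level multiset matters for exactly one $f$. The typical ones contribute at most
\[\binom ZtQ^t\Big(\frac{|F|}{Q}\Big)^tJ^t=(1+o(1))|F|^t\binom nt.\]
There are $O(b^{t-1})$ others, and they contribute
\[O(b^{t-1})\,|F|^t\sqrt b\;b^{(h-1)t}(\log n)^{O(1)}=o(|F|^tn^t).\]

For (a), subtract the root register from the root output. This gives a color $f$ that was not deleted and the second-level register for $f$. We can then read the second-level message. If $\tau$ is typical, Lemma~\ref{lem:vt} restores the values in each damaged zone. The values are distinct and $\tau$ supplies the deleted colors, so we obtain $P$ and $y$.

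If $\tau$ is not typical, which is always the case when $\min P\le\sqrt n$, we obtain $\Gamma y$, $\beta$ and all third-level messages. Hence we know the projection of the multiset of deleted ranks onto any $t$ digit places. At most $t$ distinct ranks can be separated by $t-1$ digit places. So a set $I_0$ of $t-1$ places with the most distinct projections separates them. Adding one place at a time to $I_0$ gives their remaining digits.

We now know which blocks are damaged. For a $t$-set $I\supset I_0$, the damaged blocks have distinct labels. Subtracting the fingerprints of the intact blocks from the listed sums gives their fingerprints. Claim~\ref{cl:finger} then gives $P$.

For (b), we know all labels and hence all outputs. We proceed from the third level up to the root. At each level we compute the messages and subtract them from the outputs to obtain the registers. All programs are then known, and Lemma~\ref{lem:selector}(b) gives the keys.
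\end{proof}

\section{Deletion Correcting Codes: General Case}\label{sec:main}

This section contains our main result.

\begin{theorem}\label{thm:main}
Fix $q\ge2$, $d\ge2$ and $\bt$. For all sufficiently large $n$ there is a $\bt$-deletion-correcting code of size $(1-o(1))S$ with a deterministic polynomial-time encoder and decoder. The decoder also finds the pattern.
\end{theorem}

It suffices to treat prime powers $q$. Indeed, any alphabet is a product of finite fields. We can use the deletion code on one factor and the code $\cL$ of Theorem~\ref{thm:erasure} on the others. We order the axes so that $t_j\ge1$ exactly for $j\le e$.

A locator can be damaged by deletions along other axes. We therefore keep $T+1$ locators per axis. Further selectors, called \emph{carriers}, deliver the root register of an undamaged one, so that we pay for one root register only. A third kind of selectors, called \emph{alarms}, tells the decoder where the undamaged structures are. After describing the code, we bound its size in Lemma~\ref{lem:size} and decode it in Lemma~\ref{lem:decode}. The encoder is given in the Appendix.

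\subsection{Construction}

Take $h=10^{2d}T^2$, $b=\lceil n^{1/h}\rceil$ and $\omega=b^{2T^2}$. Let $N_j$ be the root register size in Theorem~\ref{thm:locator} for $t=t_j$ and $\Gamma=\Gamma_j$. Put
\[N=|F|^{T^2}\prod_{j\le e}N_j,\qquad g=\lceil N^{1/k}\rceil,\]
where $k>T$ is a constant chosen below. Note that $g^k=(1+o(1))N$.

\emph{Sites:} We divide $[W]$ into consecutive intervals, called \emph{sites}, of length $(T+1)(\omega^{10^{2d-1}+1}+2)$. First come $T+1$ locator sites, then $k$ carrier sites, and then $2T+1$ alarm sites. This defines $W$, and $W\le\sqrt n$ by the choice of $h$. Locator and carrier sites are called \emph{work sites}. A site is \emph{hit} if some $P_j$ meets it. At most $T$ sites are hit.

\emph{Storing a sequence:} The \emph{plurality} of a box is its most frequent symbol, with ties resolved in favor of the symbol that occurs first. For a bundle $B$, let $\val_B(\X)\in F^n$ list the pluralities of the $m$ boxes at each position. Adding a constant to a box adds it to the plurality, so
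\begin{equation}\label{eq:shift}
\val_B(\X+B[z])=\val_B(\X)+z.
\end{equation}

Every payload, identifier sequence and coordinate of a key sequence for axis $j$ is the sequence $\val_B(\X)$ of its own $j$-bundle. This bundle has a private group $(\sigma_1,\dots,\sigma_m)$ in its site, and it uses $\sigma_1$ on the axes other than $j,j^*$. The segments consist of multiples of $T+1$ at distance at least $T$ from the end of the site.

A $j$-bundle has \emph{class} $j$ if it belongs to a locator, and class $d+j$ otherwise. Segments of class $c$ have size $\omega^{10^{2d-c}}$. We will use $O(1)$ selectors of width $O(b^{T^2})$. So there are at most $\omega$ segments, and they fit into the sites.

\emph{Locators:} Each locator site holds, for each $j\le e$, a locator and its payload.

\emph{Carriers:} For sets $E_1,\dots,E_e$ of locator sites, consider the first locator site outside their union. List the $e$ root registers of this site and the syndromes of all payloads in the other $T$ locator sites. This list takes $N$ values, and we write it as $r_0(E_1,\dots,E_e)\in\Z_g^k$. If there is no such site, the value is $0$.

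For every $j\le e$ and every $(E_{j+1},\dots,E_e)$, each carrier site holds a selector for axis $j$ with register size $g$. The $k$ registers of these selectors form a vector $r_j(E_{j+1},\dots,E_e)\in\Z_g^k$. The label of a position is the locator site that contains it, or $0$ if there is none. Thus $\tau(P_j)$ determines the set $E_j$ of locator sites met by $P_j$. The $k$ programs are the coordinates of
\begin{equation}\label{eq:carrier}
r_j(E_{j+1},\dots,E_e)+r_{j-1}(E_j,E_{j+1},\dots,E_e).
\end{equation}

Fix a prime $p\in[g,2g]$ and a Reed--Solomon code over $\F_p$ of length $k$ and redundancy $T$. Let $\Xi$ list the syndromes, in this code, of all $2^{e(T+1)}$ vectors $r_0(E_1,\dots,E_e)$, with entries read as integers below $g$.

\emph{Alarms:} For each $j\le e$, each alarm site holds $(T+1)^{d-1}$ selectors for axis $j$. Their bundles are the translates of one set of bundles by the vectors in $\{0,\dots,T\}^{d-1}$, along the axes other than $j$. The translated segments are disjoint, and we include them in our family.

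The \emph{anchor} of an alarm is the first position at which its identifier is smallest among the positions in its site. Positions before the anchor have label $1$, and the others have label $0$. The \emph{tag} of a position consists of the first $\lceil\log\log n\rceil$ coordinates of its identifier. For the last position $x$ of each work site, call $\{x-T+1,\dots,x+T\}$ a \emph{window}. The \emph{report} of an alarm consists of $\Xi$ and of its tags in all windows.

The number $A$ of alarms does not depend on $k$. Each alarm has register size $\rho=\lfloor b^{1/(2A)}\rfloor$. There are at most $(2g)^{T2^{e(T+1)}}(\log n)^{O(1)}$ possible reports. Since $N=n^{O(1)}$ does not depend on $k$, we can fix $k$ so that this number is $o(\rho)$. We identify the possible reports with elements of $\Z_\rho$.

The program of an alarm returns its report if $\tau$ contains the label $1$, and its own register otherwise. The extra message $\beta$ of every locator is the list of all $A$ alarm registers.

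\emph{The code:} Let $\cL^+$ be spanned by $\cL$ and all arrays $B[z]$, where $B$ is one of the bundles above and $z\in F^n$. An assignment of all registers is \emph{admissible} if $r_e=0$ and no alarm register is a possible report. An array is \emph{good} if the following hold.
\begin{enumerate}
\item[G1.] Identifiers are separated and payloads are regular.
\item[G2.] For every alarm, the anchor is at distance at least $T$ from both ends of its site, and the tags within each window are distinct.
\item[G3.] If $d=2$, consider a box of class $c$ at a position that lies in a segment of class greater than $c$. In every such box, the plurality leads every other symbol by more than $2T$ occurrences.
\end{enumerate}
The code $\cC$ consists of the good arrays in $\cL^+$ with two properties. Every identifier sequence has zero syndrome. For some admissible assignment, the keys of every selector realize its register and program.

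For $d\ge3$, distinct bundles occupy disjoint sets of cells. Indeed, translates of one bundle are disjoint, and any other two bundles use disjoint segments on an axis different from both of their own axes. For $d=2$, two bundles meet only if their axes differ, and then only inside $[W]^2$. In both cases:
\begin{itemize}
\item[($*$)] If $z$ vanishes on $[W]$, then adding $B[z]$ changes no cell of another bundle.
\end{itemize}

\subsection{Size}

\begin{lemma}\label{lem:size}
We have $|\cC|\ge(1-o(1))S$.
\end{lemma}
\begin{proof}
For a pattern $P$, let $M_P$ be spanned by the arrays $B[z]$, where $B$ is one of our $j$-bundles and $z$ is supported on $P_j$. Every syndrome is attained by such a $z$. So Theorem~\ref{thm:erasure} gives
\begin{equation}\label{eq:split}
\cL^+=\cL\oplus M_P.
\end{equation}
Let each $P_j$ consist of the last $t_j$ positions. By \eqref{eq:shift}, \eqref{eq:split} and ($*$), an array $\X\in\cL^+$ is freely and uniquely specified by $\X^{-P}$ and the last $t_j$ entries of every stored sequence.

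Describe each key box at position $n-t_j$ by its plurality and the differences of its other entries from its first entry. Let the \emph{seed} be the $q$-ary string that consists of these differences, the remaining entries of $\X^{-P}$, and the last $t_j$ entries of each payload. We choose the last $t_j$ identifiers of each selector to make the syndrome zero. Then $\X$ is specified by the seed and the last $t_j+1$ keys of every selector. The seed determines all payloads and identifiers, and whether $\X$ is good. The number of seeds is
\[q^K|F|^{T(T+1)}\prod|F|^{-w},\]
where the product runs over the widths of all selectors.

Take a uniformly random seed. By \eqref{eq:shift}, each payload is uniform, and any $n-t_j$ identifiers of a selector are independent and uniform. A failure of separation or a repeated value has total probability $O(n^2/|F|)$. Unbalanced intervals have total probability $ne^{-\Omega(\log^2n)}$ by the Chernoff bound. The $O(1)$ conditions in G2 each fail with probability $o(1)$.

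For G3, let $s\ge\omega$ be the segment size of class $c+1$. At most $\omega^2s$ boxes of class $c$ are concerned, and each has $s^{10}$ independent uniform entries. In such a box, two symbol counts differ by at most $2T$ with probability $O(s^{-5})$. The total is $O(\omega^{-2})$. Thus all but a fraction $o(1)$ of the seeds are good.

Fix a good seed and an admissible assignment. They determine all labels and programs. By Lemma~\ref{lem:selector}(c), there are $(1-o(1))\prod(|F|^w/R)$ choices of the remaining keys. Different assignments give different arrays, and there are $(1-o(1))g^{-k}\prod R$ admissible assignments. Hence
\[|\cC|=(1-o(1))\frac{q^K|F|^{T(T+1)}}{g^k}.\]
Finally, Theorem~\ref{thm:locator} gives $g^k\le(1+o(1))|F|^{T^2+T}\prod_j\binom n{t_j}$.
\end{proof}

\subsection{Decoding}

\begin{lemma}\label{lem:decode}
For every $\X\in\cC$ and every pattern $P$, one can compute $P$ and $\X$ from $\X^{-P}$.
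\end{lemma}
\begin{proof}
\emph{Step 1: finding the work sites.} Fix $j\le e$. The \emph{profile} of $P_j$ lists the number of its elements in each work site. For each alarm site, the decoder reads the received array at the coordinates of the untranslated bundles for axis $j$.

Suppose that this site is not hit. On each axis, the site has moved by the number of deletions before it, which is at most $T$. So the decoder reads exactly the surviving identifiers and keys of one translated alarm. Consider the received positions $i$ for which both $i$ and $i+T$ lie in the site. They come from positions in the site, and by G2 they include the anchor. The decoder therefore finds the anchor, the labels and the output.

If the output is not a report, no deletion precedes the anchor, and the profile is zero. Suppose that it is a report, and let $x$ be the last position of a work site. The received positions $x-T+1,\dots,x$ come from the window of $x$, so their tags identify their original positions. Exactly $|P_j\cap[x]|$ of these original positions exceed $x$. This gives the profile.

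Thus each of at least $T+1$ alarm sites yields the correct profile and, if the profile is nonzero, the correct $\Xi$. A majority vote over the $2T+1$ sites recovers this information. After doing so for all $j$, the decoder knows which work sites are hit and where the others lie. It also knows the carrier labels of all surviving positions, and the sets $E_1,\dots,E_e$.

\emph{Step 2: reading the carriers.} Suppose that the $l$-th carrier site is not hit. The decoder reads the $l$-th coordinate of \eqref{eq:carrier} for $j=e,\dots,1$. Since $r_e=0$, it obtains the $l$-th coordinate of $r_0(E_1,\dots,E_e)$. At most $T$ coordinates are missing. If any is missing, some profile is nonzero, so $\Xi$ is known and restores them.

\emph{Step 3: finding the pattern.} The vector just found contains the root registers of a locator site that is not hit. By Theorem~\ref{thm:locator}(a), the decoder obtains $P$ and the payload syndromes of this site. The vector also contains all other payload syndromes. If some $P_j$ meets $[W]$, the decoder obtains $\beta$ as well.

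\emph{Step 4: restoring the array.} Compute the word $\X'\in\cL$ with the same output under $P$. By \eqref{eq:split}, we have $\X-\X'=\sum_BB[z_B]$, where $z_B$ is supported on $P_j$ for a $j$-bundle $B$. We find the $z_B$ by using the relation
\begin{equation}\label{eq:peel}
\val_B(\X')=\val_B(\X)-z_B.
\end{equation}
When it holds, we know the surviving entries of $\val_B(\X)$. For a payload or an identifier sequence, the known syndrome then gives the whole sequence.

If no $P_j$ meets $[W]$, then \eqref{eq:peel} holds for all $B$ by ($*$). We can then read every alarm, and its output is its register. So $\beta$ is known in all cases.

We process the classes $c=1,\dots,2d$ in order. After each class we add its arrays $B[z_B]$ to $\X'$. We claim that \eqref{eq:peel} holds for a bundle $B$ of class $c$ when its turn comes. For $d\ge3$ this follows from disjointness. For $d=2$, the unprocessed bundles that cross $B$ have class greater than $c$. They alter a box of $B$ only in the at most $T$ cells that lie on deleted lines of the other axis. They do so only at positions in their own segments. By G3, no plurality changes, which proves the claim.

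In the classes $c\le d$, Theorem~\ref{thm:locator}(b) gives all registers and keys of the locators. After these classes we know all values of $r_0$, and hence $\Xi$. In class $d+j$, we read the outputs \eqref{eq:carrier} of all carriers for axis $j$. Since $r_{j-1}$ is known, we obtain all values of $r_j$. The registers and programs of all carriers and alarms of this class are now known, and Lemma~\ref{lem:selector}(b) gives their keys.

In every class we thus find $\val_B(\X)$, and then $z_B$ by \eqref{eq:peel}. At the end, $\X'=\X$.
\end{proof}

\section{Insdel Correction}

It remains to allow insertions. The equivalence in \cite{source} transfers both the bound and the construction.

\begin{corollary}
Fix $q\ge2$, $d\ge2$ and $\bt=\bt^{\rm ins}+\bt^{\rm del}$. As $n\to\infty$, the least redundancy of a code that corrects a $\bt^{\rm del}$-deletion combined with a $\bt^{\rm ins}$-insertion is
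\[n^d-\prod_{j=1}^d(n-t_j)+\sum_{j=1}^d\log_q\binom n{t_j}+o(1).\]
The code of Theorem~\ref{thm:main} attains it for all such splittings of $\bt$, with polynomial-time encoding and decoding.
\end{corollary}
\begin{proof}
The formula follows from Lemma~\ref{lem:equiv} and Theorems~\ref{thm:upper} and~\ref{thm:main}. To decode, try all $n^{O(1)}$ ways of deleting $2t_j^{\rm ins}$ hyperplanes along each axis $j$ of the received array. One of them removes all inserted hyperplanes and leaves an output of a $\bt$-deletion of the codeword. Decode and re-encode each candidate. Then test, by trying all positions of the errors, whether the resulting codeword can produce the received array. By Lemma~\ref{lem:equiv}, only the transmitted codeword passes.
\end{proof}

\begin{thebibliography}{99}
\bibitem{lev} V. I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, 1966.
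\bibitem{engad} E. En Gad, ``Polynomially larger deletion codes by linear hashing of substring counts,'' arXiv:2609.19493.
\bibitem{bitar} R. Bitar, L. Welter, I. Smagloy, A. Wachter-Zeh, and E. Yaakobi, ``Criss-cross insertion and deletion correcting codes,'' arXiv:2004.14740.
\bibitem{hagiwara} M. Hagiwara, ``Conversion method from erasure codes to multi-deletion error-correcting codes for information in array design,'' in \emph{Proc. ISITA}, 2020.
\bibitem{chee} Y. M. Chee, M. Hagiwara, and V. K. Vu, ``Two dimensional deletion correcting codes and their applications,'' in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{welter} L. Welter, R. Bitar, A. Wachter-Zeh, and E. Yaakobi, ``Multiple criss-cross insertion and deletion correcting codes,'' arXiv:2102.02727.
\bibitem{sunge} Y. Sun and G. Ge, ``Criss-cross deletion correcting codes: Optimal constructions with efficient decoders,'' arXiv:2506.07607.
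\bibitem{lsg} Z. Li, Y. Sun, and G. Ge, ``Optimal $(1,1)$-criss-cross deletion-correcting codes with linear-time encoder and decoder,'' arXiv:2611.34447.
\bibitem{source} E. Stylianou, L. Welter, R. Bitar, A. Wachter-Zeh, and E. Yaakobi, ``Equivalence of insertion/deletion correcting codes for $d$-dimensional arrays,'' arXiv:2208.05412.
\bibitem{ten} G. Tenengolts, ``Nonbinary codes, correcting single deletion or insertion,'' \emph{IEEE Trans. Inf. Theory}, 1984.
\bibitem{roth} R. M. Roth, ``Maximum-rank array codes and their application to crisscross error correction,'' \emph{IEEE Trans. Inf. Theory}, 1991.
\bibitem{yy} L. Yohananov and E. Yaakobi, ``Codes for erasures over directed graphs,'' arXiv:1709.04701.
\bibitem{shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, 1979.
\bibitem{bgz} J. Brakensiek, V. Guruswami, and S. Zbarsky, ``Efficient low-redundancy codes for correcting multiple deletions,'' arXiv:1507.06175.
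\bibitem{vsr} R. Venkataramanan, V. N. Swamy, and K. Ramchandran, ``Low-complexity interactive algorithms for synchronization from deletions, insertions, and substitutions,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{sgb} J. Sima, R. Gabrys, and J. Bruck, ``Syndrome compression for optimal redundancy codes,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{cover} T. M. Cover, ``Enumerative source encoding,'' \emph{IEEE Trans. Inf. Theory}, 1973.
\end{thebibliography}

\appendix
We complete the proof of Theorem~\ref{thm:main} by giving an encoder onto a subcode of $\cC$ of size $(1-o(1))|\cC|$. The proof of Lemma~\ref{lem:size} identifies a codeword with a good seed, an admissible assignment, and one completion from Lemma~\ref{lem:selector}(c) for each selector. This identification is computable in both directions. The assignments and completions have explicit index sets that do not depend on the seed. So it suffices to index almost all seeds, using good seeds only. We combine enumerative coding \cite{cover} with the method of conditional expectations.

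A seed fails to be good exactly when one of $n^{O(1)}$ \emph{bad events} occurs. These are a forbidden difference of two given identifiers, the equality of two given values or tags, a wrong color count in a given interval, a misplaced anchor, and a violation of G3 in a given box. We showed that their probabilities sum to $o(1)$.

The probability of each bad event, conditioned on a prefix of the seed, can be computed exactly in polynomial time. Within a box, dynamic programming over the symbol counts and the order of first occurrences gives the distribution of the plurality and of its lead. The boxes of a bundle remain independent. Each remaining event concerns one stored sequence. It depends on that sequence through an $\F_q$-linear map to $F$, a count, or the position of a minimum. A second dynamic program with polynomially many states handles these cases.

Let $L$ be the length of the seed. For a prefix $x$, define the integer
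\[\Phi(x)=q^{L-|x|}\Big(1-\sum_{\mathcal E\text{ bad}}\Pr[\mathcal E\mid x]\Big).\]
Then $\Phi(x)=\sum_{a\in\F_q}\Phi(xa)$, and $\Phi(\emptyset)=(1-o(1))q^L$. A full seed has $\Phi=1$ if it is good, and $\Phi\le0$ otherwise.

To encode an integer $0\le i<\Phi(\emptyset)$, start with the empty prefix and maintain $0\le i<\Phi(x)$. Lay out consecutive intervals, starting at $0$, of lengths $\max(\Phi(xa),0)$ for $a\in\F_q$. Their total length is at least $\Phi(x)$, so one of them contains $i$. Append the corresponding symbol $a$ to $x$, and replace $i$ by its offset in that interval.

After $L$ steps, the seed is good and $i=0$. The original integer is the sum of the left endpoints of the chosen intervals, so it can be computed from the seed. Together with Lemmas~\ref{lem:size} and~\ref{lem:decode}, this proves Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
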